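# Controlling Data Access Load with Bounded Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that replicates $n$ objects over $n$ nodes can keep its maximal access load bounded under unbounded i.i.d. demands only if the replication factor grows with $n$. We show that coding removes this growth under a mild moment condition. In our model, stored symbols are read whole and demands may be split arbitrarily over recovery sets.

For each $\eta\in(0,1]$ we construct one XOR code with at most $\eta n$ parities that serves *every* demand vector with maximal load at most a constant times the $p$th power mean of the demands. This holds for all $p>1$, and the constant depends only on $p$ and $\eta$. For i.i.d. demands with mean $\mu$ and a finite moment of some order above one, bounded storage per node suffices for every load threshold above $\mu$. If $\mathbb E[\rho\log(1+\rho)]=\infty$, it suffices for no threshold, whatever the code.

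Under regularity conditions on the demand tail, we also find the optimal tradeoff over all codes at both of its ends, taking $n\to\infty$ first. The least storage overhead for the threshold $(1+\varepsilon)\mu$ is asymptotic to the least $d$ with
$$\mathbb E(\rho-\mu d)^++\mathbb E(\mu-\rho_1-\dots-\rho_d)^+\le\varepsilon\mu ,$$
whenever this $d$ diverges as $\varepsilon\to0$. For exponential demands it is asymptotic to $\log(1/\varepsilon)$, and the least load at overhead $1+\eta$ is asymptotic to $\mu\log(1/\eta)$.

## I. Introduction

**Motivation:** A storage system has to place its data before it knows which objects will be popular. Redundancy lets it spread the requests for a popular object over several nodes. The basic design question is how much redundancy is needed to keep every node below a given load.

Aktaş and Soljanin [1] posed this question for $n$ objects with i.i.d. demands on $n$ nodes. Under a Gaussian-type tail assumption, they found that clustering and cyclic designs need order $\log n$ copies of each object. They also found that every regular replication design needs at least order $(\log n)^{1/3}$ copies. Thus each object becomes more expensive to store as the system grows. We ask whether this cost belongs to load balancing itself or only to replication, and what the cost is when all codes are allowed.

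**Prior and Related work:** Aktaş, Behrouzi-Far, Soljanin and Whiting [2] considered demand vectors uniform on a simplex, that is, normalized exponential demands. In the designs they analyze, with $d=o(\log n)$ choices per object, the ratio of maximal to average load is $\Theta(\log n/d)$. Replacing copies by XORs of a fixed number of objects saved storage but left this scaling unchanged. The work on service rate regions [3] shows the value of mixing replication with coding, and asks for the cheapest scheme that covers a given demand distribution. Lember and Riet [4] study random requests for a fixed number of objects.

Batch codes [5] must serve every multiset of requests. They are closely related to locally decodable codes, and their rate tends to zero when the number of requests is linear in the length [5], [6]. High-rate locally decodable codes exist [7], with as few as $\exp(O(\sqrt{\log n\log\log n}))$ queries [8], and have been used to build batch codes [9]. Serving all requests through such a code multiplies the total load by the number of queries, so it does not give bounded load.

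For bounded demands, replication is closely related to process flexibility, where the goal is to lose at most an $\varepsilon$ fraction of the demand. Chen, Zhang and Zhou [10] showed that degree $O(\log(1/\varepsilon))$ suffices. Li, Niu, Wei and Xu [11] found the optimal leading constant for scaled Bernoulli demands. The Bernoulli case of Theorem 3 is the counterpart of their result. Our main concern is unbounded demand, all of which must be served.

Several of our tools are borrowed. Expander-based placement, its composition with inner codes, and the use of Hadamard and smooth codes for load balancing go back to [5]. Multiplicity codes are from [7], and their use with a growing number of variables is from [8]. Codes of increasing lengths are nested in [12] for a different purpose. Our converses adapt the sampling argument of [6] and the greedy argument of [13].

**Contributions and Organization:** We let the size of an object's recovery sets grow slowly with its demand. Large demands are rare, so they can afford large recovery sets, and large recovery sets need few parities. Both the storage and the access load can then be summed over all scales of demand. This gives four results.

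1. One XOR code with overhead $1+\eta$ bounds the maximal load by a constant times the $p$th power mean of the demands, for every $p>1$ and every demand vector (Theorem 1).
2. For i.i.d. demands, bounded overhead achieves every threshold above the mean under a condition weaker than any moment of order above one. It achieves no threshold if $\mathbb E[\rho\log(1+\rho)]=\infty$ (Theorem 2).
3. For tails with decay $\alpha>1$ (Definition 1), we find the optimal overhead, including its leading constant, whenever it diverges as the threshold approaches the mean (Theorem 3).
4. For tails with decay $2$, the optimal load at overhead $1+\eta$ is essentially the upper $\eta$-quantile of the demand (Theorem 4).

Table I evaluates these results for the three distributions of [1]. Sections II and III give the model and the metric. Section IV treats replication and Section V treats coding.

**Table I.** Storage overhead $d$ and maximal load $m$. The last two rows are optimal over all codes.

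| | Exponential, mean $\mu$ | Pareto$(\lambda,\alpha)$, $\alpha>1$ | $\lambda\times$Bernoulli$(p)$, $0<p<1$ |
|---|---|---|---|
| Replication, fixed $m>\mu$ | $d=\Omega(\log n)$ | $d=\Omega(n^{1/\alpha})$ | $d=O(1)$ |
| Coding, fixed $m>\mu$ | $d=O(1)$ | $d=O(1)$ | $d=O(1)$ |
| $m=(1+\varepsilon)\mu$, $\varepsilon\to0$ | $d\sim\log\frac1\varepsilon$ | $d\sim(\alpha-1)(\alpha^{\alpha}\varepsilon)^{-1/(\alpha-1)}$ | $d\sim\frac{\log\varepsilon}{\log(1-p)}$ |
| $d=1+\eta$, $\eta\to0$ | $m\sim\mu\log\frac1\eta$ | $m=\eta^{-1/\alpha+o(1)}$ if $\alpha\ge2$ | $m\to\lambda$ |

## II. System Model

### A. Storage and Access Model

There are $n$ nodes and $n$ objects $o_1,\dots,o_n$, which are bit strings of a common length. A *symbol* is a string of that length that is an arbitrary function of the objects. A *storage scheme* is a list of symbols, each placed on one node, that together determine all objects. It has *overhead* $d$ if it has at most $dn$ symbols.

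A *recovery set* for $o_i$ is a set of symbols that determines $o_i$. The demand $\rho_i\ge0$ may be split arbitrarily over the recovery sets of $o_i$. A portion $x$ assigned to a set puts load $x$ on each of its symbols. As in [1], [2], an object is the smallest unit of access, so a fraction of a symbol cannot be read at a fraction of the cost.

When a recovery set has several symbols on one node, the node can be charged for each symbol or only once. We analyze our constructions under the first convention and prove our converses under the second. All results therefore hold under either.

### B. Offered Load Model

Except in the deterministic statements, the demands are i.i.d. copies of a variable $\rho\ge0$ with distribution $F$ and mean $\mu\in(0,\infty)$. We write $Q=1-F$ and $Q^{-1}(y)=\inf\{x\ge0:Q(x)\le y\}$. We also define
$$G(x)=\mathbb E(\rho-x)^+,\qquad U(j)=\mathbb E(\mu-\rho_1-\dots-\rho_j)^+ .$$

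**Definition 1.** $F$ has *decay $\alpha$* if, for some constant $C$, we have $Q(ux)\le Cu^{-\alpha}Q(x)$ for all $x\ge\mu$ and $u\ge1$.

Exponential and bounded distributions have every decay. Pareto$(\lambda,\alpha)$ has decay $\alpha$.

### C. Note on the Proofs and the Notation

The longer proofs are in the Appendix. Logarithms are natural, and $h$ is the binary entropy function. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. For a vector $z$ we write $z(I)=\sum_{i\in I}z_i$. If $z$ has length $n$, we write
$$\bar z=\frac1n\sum_i z_i,\qquad \|z\|_p=\Big(\frac1n\sum_i z_i^p\Big)^{1/p}.$$

Demands and loads scale together, so the lemmas and proofs take $\mu=1$. Since $(1-x-y)^+\le(1-x)^+(1-y)^+$ for $x,y\ge0$,
$$U(j+k)\le U(j)\,U(1)^k,\qquad U(1)<1. \tag{1}$$
If $F$ has decay $\alpha>1$, then $G(x)=x\int_1^\infty Q(ux)\,du\le xQ(x)/\delta$ for $x\ge1$, where $\delta=(\alpha-1)/C$. As $G'=-Q$ almost everywhere, $x^\delta G(x)$ is nonincreasing on $[1,\infty)$. Thus
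$$G(ux)\le u^{-\delta}G(x)\qquad(x\ge1,\ u\ge1). \tag{2}$$

## III. Storage Service Performance

Let $L(\boldsymbol\rho)$ be the smallest maximal node load with which a given scheme can serve the demand vector $\boldsymbol\rho$. Following [1], the *robustness* at threshold $m$ is $\mathcal P=\Pr\{L(\boldsymbol\rho)\le m\}$. The scheme is fixed before the demands are drawn.

**Definition 2.** A pair $(d,m)$ is *achievable* if there are schemes with overhead $d$ for which $\mathcal P\to1$ as $n\to\infty$. We let $d^*(m)$ be the infimum of the achievable $d$ for a given $m$, and $m^*(d)$ the infimum of the achievable $m$ for a given $d$.

No threshold below $\mu$ is achievable, because the total load is at least the total demand.

## IV. Storage with Replication

### A. The Limit of Replication

**Lemma 1.** *If every symbol is a copy of an object and the overhead is $d$, then $\mathcal P\le F(2md)^{n/2}$.*

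*Proof.* At least $n/2$ objects have at most $2d$ copies. Each of them must have demand at most $2md$. ∎

So replication achieves no pair $(d,m)$ when $\rho$ is unbounded. The lemma also gives the lower bounds in the first row of Table I.

### B. Expander Interlude

Let $\Gamma(I)$ denote the neighborhood of a set $I$ in a bipartite multigraph. We use the fractional form of Hall's theorem. Demands $z$ on the left can be split along the edges, within capacities $b\ge0$ on the right, if and only if $z(I)\le b(\Gamma(I))$ for every left set $I$. The next lemma is a standard random graph estimate, in the form we need.

**Lemma 2.** *Let $0<\gamma\le1/2$ and $c=e^{-12/\gamma}$. Let $B,N,D$ be positive integers with $D\ge\max\{2/\gamma,\log B\}$. There is a bipartite multigraph with $BN$ left vertices of degree $D$ and $N$ right vertices of degree $BD$ such that every left set $I$ satisfies*
$$|\Gamma(I)|\ge(1-\gamma)\min\{D|I|,\,cN\}. \tag{3}$$
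*If $B=1$, $0<\theta<1$ and $D\ge4/\theta^2$, we may also require (3) for right sets, and an edge between every left set and every right set that both have size above $\theta N$.*

*Proof.* See Appendix A.

We call the graph for $\gamma=1/2$ a *$(B,N,D)$-router*. By Hall's theorem, it splits any left demands $z$ so that each right vertex receives at most
$$\frac{2\max_i z_i}{D}+\frac{c_0}{N}\sum_i z_i,\qquad c_0=2e^{24}. \tag{4}$$
Surplus left vertices are left unused.

### C. Balancing Truncated Demands

Replication performs almost perfectly once the largest demands are cut off. It can even compensate for an uneven background load, which will later come from coded reads.

**Lemma 3.** *Fix $\xi\in(0,1/2)$. Let $\gamma>0$ be small enough in terms of $\xi$ and $F$, and then let the integer $D$ be large enough. Put $T=(1-\gamma)^2D$ and $u_i=\min\{\rho_i,T\}$. There is a replication scheme with at most $D$ symbols per node for which the following holds w.h.p. For all $y\in[0,\gamma]^n$ and $m\in[1,1+\gamma]$ with*
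$$m\ge\bar u+\bar y+\gamma\,U(\lfloor(1-\xi)D\rfloor), \tag{5}$$
*the demands $u$ can be served with load at most $m-y_v$ on every node $v$.*

*Proof.* See Appendix B.

## V. Storage with Coding

### A. Layered Design

Our building block is the multiplicity code of [7], written in binary. Applied bitwise to objects, it uses only XORs.

**Lemma 4.** *Let $s\ge2$ and $\sigma\ge2s^2$ be integers, and let $q\ge\sigma^s$ be a power of two. There is a systematic binary linear code of dimension $K\in[q^s,q^{s+2}]$ with at most $2s^2K/\sigma$ parities and the following property. Each information bit has a random recovery set of size at most $q^4$ that contains any given coordinate with probability at most $q^4/K$.*

*Proof.* See Appendix C.

Fix $\eta\in(0,1]$ and a large absolute constant $s_0$. For $s\ge s_0$, put
$$\ell_s=s\log(s/\eta),\qquad \sigma_s=\lfloor(s/\eta)^7\rfloor ,$$
and let $q_s$ be the least power of two that is at least $e^{7\ell_s}$. Let $K_s$ be the dimension given by Lemma 4, and put
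$$D_s=\lceil\log K_s\rceil,\qquad B_s=\lfloor K_s/D_s\rfloor,\qquad N_s=\lceil n/B_s\rceil .$$
Let $S+1$ be the first index $s\ge s_0$ with $K_s>n$.

The *layered design* stores $o_i$ on node $i$ and adds one layer of parities for each $s_0\le s\le S$. In layer $s$, a $(B_s,N_s,D_s)$-router assigns the objects to $N_s$ overlapping blocks of at most $K_s$ objects each. Every block is padded with zeros and encoded by Lemma 4, and only its parities are stored. All parities go to distinct nodes.

For a sufficiently large absolute constant $c_1$, define
$$\psi(x)=\exp\Big(c_1\sqrt{\log(x+16)\,\log\log(x+16)}\Big).$$
This function grows more slowly than every positive power of $x$.

**Lemma 5.** *The layered design has at most $\eta n$ parities. There is a nondecreasing function $w_\eta\ge1$, independent of $n$, with the following properties.*

*(a) Every demand vector can be served with total load at most $\sum_i\rho_iw_\eta(\rho_i)$ and with load at most $2+\frac1n\sum_i\rho_iw_\eta(\rho_i)$ on each symbol.*

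*(b) For every $\delta>0$ there is $a=a(\delta)$ with $w_\eta(x)\le(2/\eta)^a\max\{1,x\}^\delta$. Moreover, $w_1\le\psi$.*

*Proof.* See Appendix D.

**Theorem 1.** *For every $p>1$ there is a constant $a_p$ such that, for all $n$ and $\eta\in(0,1]$, the layered design has overhead $1+\eta$ and satisfies*
$$L(\boldsymbol\rho)\le(2/\eta)^{a_p}\,\|\boldsymbol\rho\|_p\qquad\text{for every }\boldsymbol\rho\in[0,\infty)^n .$$

*Proof.* By scaling, assume $\|\boldsymbol\rho\|_p=1$. The average of $\rho_i\max\{1,\rho_i\}^{p-1}$ is then at most $2$. Each node holds at most two symbols. So Lemma 5 with $\delta=p-1$ gives $L\le4+4(2/\eta)^a\le(2/\eta)^{a+3}$. ∎

**Remark 1.** The design depends neither on $p$ nor on a demand distribution, so Theorem 1 covers correlated and adversarial demands. Replication with overhead $d$ needs a factor of at least $n^{1/p}/d$ in place of $(2/\eta)^{a_p}$, as one sees by requesting only the least replicated object. By Theorem 2(b) below, no code with bounded overhead satisfies such an inequality for $p=1$. △

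### B. Hybrid Design

The layered design comes within a constant factor of the average load. To approach the average itself, we serve each demand up to a level $T$ from replicas and send only the excess to codes. The next lemma shows that the excess can be served at essentially two reads per request, the least possible without a copy.

**Lemma 6.** *Suppose $\mathbb E[\rho\psi(\rho)]<\infty$ and fix $\gamma\in(0,1/2]$. For every large $T$ there are a number $\kappa(T)$ and, for all large $n$, a scheme with at most $\gamma T$ symbols per node, such that w.h.p. the demands $(\rho_i-T)^+$ can be served with node loads*
$$y_v\le\gamma,\qquad \bar y\le\kappa(T)+o(1).$$
*Here $\kappa(T)\to0$ as $T\to\infty$. If $F$ has decay $\alpha>1$, we can take $\kappa(T)=(2+\gamma)G(T)$.*

*Proof.* See Appendix E.

The *hybrid design* stores the schemes of Lemmas 3 and 6 on the same nodes.

**Theorem 2.**

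*(a) If $\mathbb E[\rho\psi(\rho)]<\infty$, then $d^*(m)<\infty$ for every $m>\mu$. This is achieved with a bounded number of copies and XORs on each node.*

*(b) If $\mathbb E[\rho\log(1+\rho)]=\infty$, then $\mathcal P\to0$ for all fixed $d$ and $m$ and all schemes with overhead $d$.*

*Proof.* See Appendix F.

**Remark 2.** The gap between (a) and (b) contains a well-known problem on locally decodable codes. Suppose some pair $(d,m)$ were achievable for a tail with $Q(x)=1/(x\log^bx)$ at large $x$. Define $x_n$ by $Q(x_n)=1/n$. Since $\mathcal P\to1$, all but $o(n)$ objects could be served alone at rate $x_n\sim n/\log^bn$. This would be a constant-rate code whose decoders make $O(\log^bn)$ queries on average and read each symbol with probability $O(\log^bn/n)$. To our knowledge, no such code is known. △

### C. Maximal Load Close to the Mean

Define
$$d_0(\varepsilon)=\min\{d\in\mathbb N:\ G(\mu d)+U(d)\le\varepsilon\mu\}.$$
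The first term is the expected demand of an object beyond what its $d$ copies can carry. The second is the expected capacity of a node beyond what its $d$ objects can use. We have $d_0(\varepsilon)\to\infty$ as $\varepsilon\to0$, unless $F$ is supported in a compact subinterval of $(0,\infty)$.

**Theorem 3.** *Suppose $F$ has decay $\alpha>1$ and is not supported in a compact subinterval of $(0,\infty)$. Then*
$$d^*\big((1+\varepsilon)\mu\big)=(1+o(1))\,d_0(\varepsilon)\qquad\text{as }\varepsilon\to0 .$$
*The lower bound holds for all schemes, and the hybrid design attains it.*

*Proof.* See Appendix G.

The third row of Table I follows from these evaluations.

- For exponential demands, $G(\mu d)=\mu e^{-d}$ and $U(d)\le\mu/(d+1)!$.
- For Pareto demands, $G(\mu d)=\mu(\alpha-1)^{\alpha-1}\alpha^{-\alpha}d^{1-\alpha}$, and $U(d)=0$ for large $d$.
- For scaled Bernoulli demands, $U(d)=\mu(1-p)^d$, and $G(\mu d)=0$ for large $d$.

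### D. Storage Overhead Close to One

Without redundancy, the maximal load is the largest of $n$ demands. The next theorem says roughly that $\eta n$ parities replace $n$ by $1/\eta$ in this statement, and that no code does better.

**Theorem 4.** *Suppose $F$ has decay $2$. For every $\gamma\in(0,1)$ and all sufficiently small $\eta$,*
$$(1-\gamma)\,Q^{-1}(\eta^{1-\gamma})\le m^*(1+\eta)\le(1+\gamma)\,Q^{-1}(\eta^{1+\gamma}).$$
*The lower bound does not need the decay assumption.*

*Proof.* See Appendix H.

Letting $\gamma\to0$ gives the last row of Table I.

**Remark 3.** The load imbalance $L(\boldsymbol\rho)/\bar\rho$ is invariant under scaling, so the exponential results apply to the model of [2]. As $n\to\infty$, the best imbalance there is $(1+o(1))\log(1/\eta)$ at overhead $1+\eta$ for small $\eta$. It is $1+e^{-(1+o(1))d}$ at large overhead $d$. △

## VI. Conclusions

For i.i.d. demands with a finite moment of order above one, the storage per node needed to control access load does not grow with the system. Copies and XORs suffice. For regular tails they attain the limits in Theorems 3 and 4, which hold for arbitrary codes.

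Our results are asymptotic. The graphs are chosen at random, and the constants are far too large for direct use. We have not closed the gap in Theorem 2, and we have not determined $m^*(1+\eta)$ for Pareto tails with $1<\alpha<2$. The exact tradeoff at a fixed overhead also remains open.

## References

[1] M. F. Aktaş and E. Soljanin. Controlling data access load in distributed systems. arXiv:2312.10360, 2023.

[2] M. F. Aktaş, A. Behrouzi-Far, E. Soljanin, and P. Whiting. Evaluating load balancing performance in distributed storage with redundancy. *IEEE Trans. Inf. Theory*, 67(6), 2021.

[3] M. Aktaş, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin. Service rate region: A new aspect of coded distributed system design. *IEEE Trans. Inf. Theory*, 67(12), 2021.

[4] J. Lember and A.-E. Riet. Equal requests are asymptotically hardest for data recovery. arXiv:2405.02107, 2024.

[5] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Batch codes and their applications. *STOC*, 2004.

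[6] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[7] S. Kopparty, S. Saraf, and S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 61(5), 2014.

[8] S. Kopparty, O. Meir, N. Ron-Zewi, and S. Saraf. High-rate locally correctable and locally testable codes with sub-polynomial query complexity. *J. ACM*, 64(2), 2017.

[9] H. Asi and E. Yaakobi. Nearly optimal constructions of PIR and batch codes. arXiv:1701.07206, 2017.

[10] X. Chen, J. Zhang, and Y. Zhou. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research*, 63(5), 2015.

[11] W. Li, X. Niu, Y. Wei, and J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995, 2026.

[12] V. M. Kumar and G. Mon. Relaxed local correctability from local testing. *STOC*, 2024.

[13] P. Gopalan, C. Huang, H. Simitci, and S. Yekhanin. On the locality of codeword symbols. *IEEE Trans. Inf. Theory*, 58(11), 2012.

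[14] A. Fazeli, A. Vardy, and E. Yaakobi. PIR with low storage overhead: Coding instead of replication. arXiv:1505.06241, 2015.

[15] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43(1), 1986.

## Appendix

### A. Proof of Lemma 2

Take the union of $D$ independent, uniformly random $B$-to-one maps from left to right. A given set of $s$ left vertices has all its neighbors in a given set of $\tau$ right vertices with probability at most $(\tau/N)^{Ds}$.

If (3) fails, there is such a pair of sets with $1\le\tau<cN$ and $s=\lfloor\tau/((1-\gamma)D)\rfloor+1$. Put $x=\tau/N$. Since $s\ge\tau/D$ and $\tau\le(1-\gamma)Ds$, the probability of this for a given $\tau$ is at most
$$\Big(\frac{eBN}{s}\Big)^s\Big(\frac ex\Big)^\tau x^{Ds}\le\big(eBDe^Dx^{\gamma D-1}\big)^s\le\big(eDe^{-4D}\big)^s .$$
Here we used $B\le e^D$ and $x^{\gamma D-1}\le c^{\gamma D/2}=e^{-6D}$. Each $s$ arises from at most $D$ values of $\tau$. Since $D\ge4$, the total is at most $2eD^2e^{-4D}<1/4$.

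For $B=1$, the same bound holds for right sets by symmetry. Two sets of size above $\theta N$ with no edge between them exist with probability at most $4^N(1-\theta)^{\theta ND}\le(4e^{-4})^N<1/4$. So all three properties hold together with positive probability. ∎

### B. Proof of Lemma 3

**Parameters.** Take $\gamma\le\xi/14$ so small that $e^{h(7\gamma)}U(1)^{\xi/2}<1$. Let $c=e^{-12/\gamma}$ and $\varphi=\mathbb Ee^{-\min\{\rho,1\}}<1$. Choose $M$ with $G(M)\le c/8$. Then choose $\theta\in(0,1/2)$ with
$$M\theta\le c/8,\qquad e^{h(\theta)+2\theta}\varphi^{c/2}<1 .$$
For large $D$, place the copies by the graph of Lemma 2 with $B=1$, $N=n$ and both additional properties.

Put $j=\lfloor(1-6\gamma)D\rfloor$. Call a node *cold* if it stores $j$ distinct objects with total demand at most $1-\gamma$. The following events hold w.h.p.

1. Every set $I$ of at most $\theta n$ objects has $u(I)\le cn/2$. Indeed, $u(I)\le M\theta n+\sum_i(\rho_i-M)^+$, and the law of large numbers applies.
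2. Every node set $V$ with $cn/D\le|V|\le\theta n$ has $u(\Gamma(V))>2\theta n$. There are at most $e^{h(\theta)n}$ such sets. Each has $|\Gamma(V)|\ge cn/2$, so it fails with probability at most $e^{2\theta n}\varphi^{cn/2}$.
3. At most $2n\binom DjU(j)/\gamma$ nodes are cold. A node is cold with probability at most $\binom DjU(j)/\gamma$, independently of all but at most $D^2$ other nodes. So Chebyshev's inequality applies. If $U(j)=0$, almost surely no node is cold.

Assume these events.

**Unused capacity.** Let $f(V)=(1+\gamma)|V|-u(\Gamma(V))$. We claim that
$$f(V)\le\gamma n\,U(\lfloor(1-\xi)D\rfloor)\qquad\text{whenever }|V|\le\theta n. \tag{6}$$
Let $V$ maximize $f$ among these sets. Since $f(V)\ge f(\emptyset)=0$, event 2 gives $|V|<cn/D$.

Call an object *private* if exactly one edge joins it to $V$. By (3), there are at least $2|\Gamma(V)|-D|V|\ge(1-2\gamma)D|V|$ private objects. Hence at least half of the nodes of $V$ store at least $(1-4\gamma)D$ private objects each.

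Let $v$ be such a node. Removing $v$ from $V$ cannot increase $f$, so its private objects have total $u$-demand at most $1+\gamma$. Since $T>1+\gamma$, none of these demands was truncated. The $j$ smallest of them sum to at most
$$(1+\gamma)\frac{1-6\gamma}{1-4\gamma}\le1-\gamma ,$$
so $v$ is cold. Event 3 now gives $f(V)\le2|V|\le8n\binom DjU(j)/\gamma$.

For large $D$ we have $\binom Dj\le e^{h(7\gamma)D}$ and $j-\lfloor(1-\xi)D\rfloor\ge\xi D/2$. So (6) follows from (1) and the choice of $\gamma$.

**Hall's condition.** We need $u(I)\le\sum_{v\in\Gamma(I)}(m-y_v)$ for every set $I$ of objects.

If $|I|\le\theta n$, the right side is at least $(1-\gamma)^2\min\{D|I|,cn\}$. This is at least $\min\{T|I|,cn/2\}$, which is at least $u(I)$ by event 1.

If $|I|>\theta n$, let $V$ be the set of nodes outside $\Gamma(I)$. Then $|V|\le\theta n$, and $\Gamma(V)$ is disjoint from $I$. By (5) and (6),
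$$u(I)\le n\bar u-u(\Gamma(V))\le n\bar u+f(V)-m|V|\le m(n-|V|)-n\bar y .$$
The last expression is at most $\sum_{v\in\Gamma(I)}(m-y_v)$. ∎

### C. Proof of Lemma 4

The code and its decoder are those of [7]; see also [9]. We verify the parameters.

Take the polynomials $f\in\mathbb F_q[X_1,\dots,X_s]$ of total degree less than $\sigma(q-1)$. At each $a\in\mathbb F_q^s$, record the coefficients of the monomials of degree less than $\sigma$ in $f(a+Z)$. A nonzero polynomial of degree less than $\sigma q$ cannot vanish with multiplicity $\sigma$ at every point [7]. So this encoding is injective.

In binary, each record has $W=\binom{\sigma+s-1}{s}\log_2q$ bits, and $2\le W\le q^2$. The length is $Wq^s$ and the rate is
$$\prod_{i=0}^{s-1}\frac{\sigma(q-1)+i}{q(\sigma+i)}\ge1-\frac sq-\frac{s(s-1)}{2\sigma}\ge1-\frac{s^2}\sigma\ge\frac12 .$$
This gives the bounds on $K$ and on the number of parities. Choosing an information set makes the code systematic.

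To recover the record at $a$, consider $g(t)=f(a+tv)$. The record at $a+t_0v$ determines $g$ modulo $(t-t_0)^\sigma$. So the $q-1$ records with $t_0\ne0$ determine $g$. The coefficient of $t^j$ in $g$ is $f_j(v)$, where $f_j$ is the homogeneous part of degree $j$ of $f(a+Z)$.

Fix $\Sigma\subseteq\mathbb F_q$ of size $\sigma$, and let $A$ be a uniformly random invertible matrix. For $j<\sigma$, interpolation determines $f_j$ from its values on $A(\{1\}\times\Sigma^{s-1})$. Hence the $\sigma^{s-1}$ lines through $a$ in these directions, with $a$ removed, form a recovery set. It has at most $\sigma^{s-1}qW\le q^4$ bits. Each direction is a uniform nonzero vector, so a given point is used with probability at most
$$\sigma^{s-1}\frac{q-1}{q^s-1}\le q^{2-s}\le\frac{q^4}K .\qquad∎$$

### D. Proof of Lemma 5

All implied constants in this proof are absolute. We have $\log q_s=7\ell_s+O(1)$ and $\log K_s=7s\ell_s+O(\ell_s)$. Since $(s+1)\ell_{s+1}-s\ell_s=O(\ell_s)$,
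$$q_s\le e^{O(\ell_s)},\qquad K_{s+1}/K_s\le e^{O(\ell_s)}. \tag{7}$$

**Storage.** For $s\le S$ we have $n\ge K_s$, and hence $nD_s/K_s\le N_s\le4nD_s/K_s$. The number of parities in layer $s$ is therefore at most
$$\frac{8ns^2D_s}{\sigma_s}=O\big(ns^4\log(s/\eta)\,(\eta/s)^7\big)=O(\eta n/s^2).$$
For a large enough $s_0\ge12$, these numbers sum to at most $\eta n$.

**One layer.** Suppose demands $z$ are sent to layer $s$. By (4), they can be split so that each block receives at most $(2\max_iz_i+c_0K_s\bar z)/D_s$. Each block serves its share with the random recovery sets of Lemma 4. A symbol belongs to at most $D_s$ blocks of the layer, so its load is at most
$$q_s^4\Big(\frac{2\max_iz_i}{K_s}+c_0\bar z\Big). \tag{8}$$
The total load is at most $q_s^4\sum_iz_i$.

**Part (a).** Put $t_{s_0-1}=1$ and $t_s=q_s^{s-5}$ for $s\ge s_0$. With a large absolute constant $C$, define
$$w_\eta(x)=1\ \text{ for }x\le1,\qquad w_\eta(x)=e^{C\ell_s}\ \text{ for }t_{s-1}<x\le t_s .$$
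Serve $o_i$ directly if $\rho_i\le1$. Send it to layer $s<S$ if $t_{s-1}<\rho_i\le t_s$, and to layer $S$ if $\rho_i>t_{S-1}$.

Direct service puts load at most $1$ on a symbol. For $s<S$, the first term of (8) is at most $2/q_s$, and these terms sum to at most $1$. For $s=S$, we use $\max_iz_i\le n\bar z\le K_{S+1}\bar z$. By (7), all remaining terms of layer $s$ together are at most $e^{C\ell_s}\bar z$. Every object sent to layer $s$ has $w_\eta(\rho_i)\ge e^{C\ell_s}$, so summing over the layers proves (a).

If there are no layers, then $n<K_{s_0}\le e^{C\ell_{s_0}}$. In that case serve every object directly. Each demand is at most $1$ or at most $\rho_iw_\eta(\rho_i)/n$, so (a) holds again.

**Part (b).** Let $t_{s-1}<x\le t_s$ with $s>s_0$. Then $\log x\ge7(s-6)\ell_{s-1}\ge s\ell_s$. Hence $w_\eta(x)\le x^{C/s}$, which is at most $x^\delta$ once $s\ge C/\delta$. For the finitely many other $s$, we have $w_\eta(x)=(s/\eta)^{Cs}\le(2/\eta)^{a(\delta)}$.

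For $\eta=1$ and $s>s_0$, the same inequality gives $\ell_s^2=s\ell_s\log s\le\log x\,\log\log x$. So $w_1\le\psi$ when $c_1$ is large enough. ∎

### E. Proof of Lemma 6

We describe two components, each with at most $\gamma T/2$ symbols per node. In both, a router replicates the symbols of a code over the nodes. Each read of a symbol is directed to one of its copies in the proportions given by (4).

**Replicated layered design.** Take the layered design with $\eta=1$, which has at most $2n$ symbols. Replicate them by a $(2,n,D)$-router with $D=\lfloor\gamma T/4\rfloor\ge\gamma T/5$. Let $\beta=\gamma^2/100$. For demands $z$, put
$$\hat\kappa=\frac1n\sum_iz_i\,w_1\big(z_i/(\beta T)\big).$$
Apply Lemma 5 to $z/(\beta T)$ and rescale. The symbol loads are at most $2\beta T+\hat\kappa$, and their total is at most $n\hat\kappa$. By (4), the node loads are at most
$$\frac{2(2\beta T+\hat\kappa)}D+c_0\hat\kappa\le\frac\gamma5+(c_0+1)\hat\kappa .$$
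This is at most $\gamma/2$ when $\hat\kappa$ is small.

Take $z_i=(\rho_i-T)^+$ and $T\ge1/\beta$. By the law of large numbers, $\hat\kappa$ converges to a number $\kappa(T)\le\mathbb E[\rho\psi(\rho);\rho>T]$. This tends to $0$ as $T\to\infty$, which proves the first assertion.

**Replicated Hadamard codes.** Fix $A\ge2$. This component serves demands $z_i\le AT$ with $\bar z\le1$ at two reads per request.

Let $b\ge128A/\gamma^2$ be a fixed power of two. Put $D'=\lceil\log b\rceil$ and $k=bD'$. Assign the objects to blocks by a $(b,\lceil n/b\rceil,D')$-router. Pad each block with zeros to $k$ positions and form the XORs of all $2^k$ subsets.

By (4), each block receives demand at most $2AT/D'+c_0b\bar z$, which is at most $AT$ for large $T$. To serve position $i$, pick a uniformly random subset $J$ and read the XORs indexed by $J$ and $J\triangle\{i\}$. Each symbol gets load at most $2^{1-k}AT$, and the total load is $2n\bar z$.

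For $n\ge b$ there are at most $Bn$ symbols, where $B=2^{k+1}/b$. Replicate them by a $(B,n,D'')$-router with $D''=\lfloor\gamma T/(2B)\rfloor$. For large $T$ this router exists and $D''\ge\gamma T/(4B)$. By (4), the node loads are at most
$$\frac{32A}{\gamma b}+2c_0\bar z\le\frac\gamma4+2c_0\bar z .$$
This is at most $\gamma/2$ when $\bar z$ is small.

**Combining the components.** Suppose $F$ has decay $\alpha>1$, and take $\delta$ from (2). Send $\min\{\rho_i,AT\}-\min\{\rho_i,T\}$ to the Hadamard codes. Its mean is at most $G(T)$, so it contributes at most $2G(T)+o(1)$ to $\bar y$.

Send $(\rho_i-AT)^+$ to the replicated layered design. Use Lemma 5(b) with exponent $\delta/2$, the inequality $\mathbb E[\rho;\rho>x]\le2G(x/2)$, and (2). The limit of $\hat\kappa$ is at most
$$C_1\sum_{j\ge0}(2^{j+1}A)^{\delta/2}\,G(2^{j-1}AT)\le C_2A^{-\delta/2}G(T),$$
where $C_1$ and $C_2$ depend only on $\gamma$ and $\delta$. Choose $A$ with $C_2A^{-\delta/2}\le\gamma$, and then take $T$ large. Since $G(T)\to0$, both components have node loads at most $\gamma/2$ w.h.p., and $\bar y\le(2+\gamma)G(T)+o(1)$. ∎

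### F. Proof of Theorem 2

**Part (a).** Take $\xi=1/4$ and a $\gamma$ allowed by Lemma 3. We may assume $1<m\le1+\gamma$. Choose $D$ so large that, with $T=(1-\gamma)^2D$,
$$\kappa(T)+\gamma U(\lfloor3D/4\rfloor)<m-1 .$$
Serve the demands $(\rho_i-T)^+$ by Lemma 6, and let $y$ be the resulting node loads. Since $\bar u\le1+o(1)$ w.h.p., condition (5) holds w.h.p. Lemma 3 then serves the rest. Each node stores at most $D+\gamma T$ symbols.

**Part (b).** Let $c_i(x)$ be the least total load with which demand $x$ for $o_i$ alone can be served with node loads at most $m$. Set $c_i(x)=\infty$ if this is impossible. Put $r(x)=\log x/(4\log(4d))$. We claim that, for $x\ge x_0(d,m)$, at most $n/2$ objects have $c_i(x)\le xr(x)$.

Consider such an object, and write $r=r(x)$. At least $x/2$ of its demand goes to recovery sets that meet at most $2r$ nodes. Take a maximal node-disjoint family of these sets, with $t$ members. Their at most $2rt$ nodes meet all such sets, so $x/2\le2rtm$.

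Keep each node independently with probability $1/(4d)$. Each member of the family survives with probability at least $(4d)^{-2r}=x^{-1/2}$. So the kept nodes determine the object with probability at least $1-\exp(-\sqrt x/(4rm))$, which is at least $1/2$ for large $x$. On average the kept nodes hold at most $n/4$ symbols, and they cannot determine more objects than they hold symbols. This proves the claim.

Now define
$$Y_i=\rho_ir(\rho_i)\,\mathbf 1\{x_0\le\rho_i\le A,\ c_i(\rho_i)>\rho_ir(\rho_i)\}.$$
These variables are independent and bounded. By the claim,
$$\mathbb E\bar Y\ge\tfrac12\,\mathbb E[\rho r(\rho);\,x_0\le\rho\le A],$$
and this is at least $2m$ for a large constant $A$. If $L(\boldsymbol\rho)\le m$, then $\sum_iY_i\le\sum_ic_i(\rho_i)\le mn$. By Chebyshev's inequality, this has probability tending to $0$. ∎

### G. Proof of Theorem 3

Let $m=1+\varepsilon$ and $d_0=d_0(\varepsilon)$. Fix $\xi\in(0,1/4)$, and take $\delta$ from (2).

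**Upper bound:** Choose $\gamma\le\xi$ small enough for Lemma 3 and such that
$$(1-\gamma)^2(1+2\xi)\ge1+\xi,\qquad(1+\gamma)(1+\xi)^{-\delta}<1 .$$
Let $D=\lceil(1+2\xi)d_0\rceil$ and $T=(1-\gamma)^2D$. Then $T\ge(1+\xi)d_0$ and $\lfloor(1-\xi)D\rfloor\ge d_0$. For small $\varepsilon$ we have $\varepsilon\le\gamma$, and $D$ is large enough for Lemmas 3 and 6.

W.h.p., $\bar u\le1-G(T)+o(1)$ and $\bar y\le(2+\gamma)G(T)+o(1)$. By (2), the right side of (5) is at most
$$1+(1+\gamma)(1+\xi)^{-\delta}G(d_0)+\gamma U(d_0)+o(1).$$
Both coefficients are below $1$, and $G(d_0)+U(d_0)\le\varepsilon$. So (5) holds w.h.p., and the hybrid design gives $d^*(m)\le(1+\xi)\lceil(1+2\xi)d_0\rceil$.

**Lower bound:** Let $(d,m)$ be achievable. Let $H_v$ be the set of objects determined by the content of node $v$, and let $a_i$ be the number of nodes $v$ with $i\in H_v$. A node determines no more objects than it has symbols, so $\sum_ia_i=\sum_v|H_v|\le dn$.

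Suppose $L(\boldsymbol\rho)\le m$. Let $x_v$ be the demand served by node $v$ alone, and let $Z$ be the demand served by two or more nodes. Counting reads, as in [3], [4], gives
$$\sum_vx_v+Z=n\bar\rho,\qquad\sum_vx_v+2Z\le mn .$$
Also $Z\ge\sum_i(\rho_i-ma_i)^+$ and $x_v\le\min\{m,\rho(H_v)\}$. Hence
$$\bar\rho+\frac1n\sum_i(\rho_i-ma_i)^+\le m,\qquad \bar\rho+\frac1{2n}\sum_v\big(m-\rho(H_v)\big)^+\le m .$$

These inequalities hold w.h.p. Their left sides are always at most $2\bar\rho+m$, which is uniformly integrable in $n$. So they hold in expectation up to $o(1)$.

The function $G$ is convex and nonincreasing. So is the sequence $U$, because
$$U(j)-U(j+1)=\mathbb E\min\{\rho_{j+1},(1-\rho_1-\dots-\rho_j)^+\}$$
is nonnegative and nonincreasing in $j$. Jensen's inequality and $m\ge1$ now give
$$G(md)\le\varepsilon,\qquad U(\lceil d\rceil)\le2\varepsilon .$$

Choose $J$ with $(1+\xi)^{-\delta}+2U(1)^J\le1$, and let $d'=\lceil(1+\xi)md\rceil+J$. Since $d\ge1$, (1) and (2) give $G(d')+U(d')\le\varepsilon$. Therefore
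$$d_0\le(1+\xi)(1+\varepsilon)d+J+1 .$$
Here $J$ does not depend on $\varepsilon$, while $d_0\to\infty$. Letting $\varepsilon\to0$ and then $\xi\to0$ in both bounds completes the proof. ∎

### H. Proof of Theorem 4

**Upper bound:** Let $T=Q^{-1}(\eta^{1+\gamma})$. Then $Q(T)\le\eta^{1+\gamma}$, and $T\ge1$ for small $\eta$. Let $a=a_{3/2}$ be the constant of Theorem 1. Put
$$b=3a+3,\qquad J=\lceil(6b+4)/\gamma\rceil,\qquad\ell=\lceil b\log_2(1/\eta)\rceil ,$$
and for $1\le j\le\ell$ put
$$t_j=\lceil2^{j+2}J\ell/\gamma\rceil,\qquad r_j=\lceil2t_j\ell/\eta\rceil .$$
Implied constants below depend only on $F$ and $\gamma$.

*Storage.* Store the layered design with parameter $\eta/2$. Divide the objects into groups of size $\prod_jr_j^{t_j}$, which leaves a bounded number over. For each $j$, divide every group into grids $\{1,\dots,r_j\}^{t_j}$ and store the XOR of each axis-parallel line, as in [14]. This adds at most $n\sum_jt_j/r_j\le\eta n/2$ parities, which we put on distinct nodes.

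*Service.* Serve $o_i$ directly if $\rho_i\le T$. Say that it has *class $j$* if $2^{j-1}T<\rho_i\le2^jT$. The *$j$-star* of an object is the union of the $t_j$ lines through it in its $j$th grid.

An object $o_i$ of class $j$ is *crowded* if some object in its $j$-star has a $j$-star containing at least $J$ class-$j$ objects other than $o_i$. Split the demand of an uncrowded object evenly over its $t_j$ lines. On each line, read the parity and the other objects.

By the definition of crowding, each symbol is read on behalf of at most $J$ objects of class $j$. Its load from this class is at most $J2^jT/t_j\le\gamma T/(4\ell)$. So direct and grid service together put load at most $(1+\gamma/2)T$ on each node.

The remaining demands $z$ belong to crowded objects, to objects with demand above $2^\ell T$, and to leftover objects. Send them to the layered design.

We have $t_jr_j=O(4^j\ell^3/\eta)$. Decay $2$ gives $Q(2^{j-1}T)=O(4^{-j}\eta^{1+\gamma})$. So for small $\eta$, conditionally on its own demand, a class-$j$ object is crowded with probability at most
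$$t_jr_j\big(t_jr_jQ(2^{j-1}T)\big)^J\le\eta^{-2b-2}\,\eta^{\gamma J/2}\le\eta^b .$$
Also, $Q(x)=O(x^{-2})$ gives $\mathbb E\rho^{3/2}<\infty$ and $\mathbb E[\rho^{3/2};\rho>2^\ell T]=O(\eta^{b/2})$.

The groups are independent and identically distributed, so w.h.p. $\|z\|_{3/2}=O(\eta^{b/3})=O(\eta^{a+1})$. By Theorem 1, serving $z$ adds load $O(\eta)$. This is at most $\gamma T/2$ for small $\eta$.

**Lower bound:** Put
$$m=(1-\gamma)Q^{-1}(\eta^{1-\gamma}),\qquad\nu=\frac{1-\gamma/2}{1-\gamma},\qquad x=\nu m,\qquad r=\eta^{-1+\gamma/2}.$$
For small $\eta$ we have $m>0$ and $Q(x)>\eta^{1-\gamma}$.

Consider any scheme with overhead $1+\eta$. Identify a recovery set with the set $R$ of nodes it meets, and let $\operatorname{size}(R)\ge|R|$ be the number of symbols stored on those nodes. Call an object *cheap* if demand $x$ for it alone can be served with node loads at most $m$, using sets whose demand-weighted average size is at most $r$. We show that fewer than $n/2$ objects are cheap.

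Let $k=1+\lceil\log(4r)/\log\nu\rceil$. For a cheap object, draw $k$ sets independently in proportion to the demand they carry. A node $v$ lies in a drawn set with some probability $p_v\le1/\nu$, and $\sum_vp_v\le r$. So the $k$ sets share a node with probability at most $r\nu^{1-k}\le1/4$. Their union has size above $2kr$ with probability at most $1/2$. Hence there are recovery sets $R_1,\dots,R_k$ with no common node and a union of size at most $2kr$.

Now make the objects independent and uniform, and measure entropy in units of one object. For a node set $W$, let $H(W)$ be the entropy of its content and put
$$\Delta(W)=\operatorname{size}(W)-H(W).$$
The function $\Delta$ is nondecreasing. All nodes together have entropy $n$, so $\Delta\le\eta n$.

Suppose at least $n/2$ objects are cheap, and let $\operatorname{size}(W)\le n/4$. By subadditivity of entropy, some cheap object $o$ has $H(o\mid W)\ge1/2$. Let $Y=(R_1\cup\dots\cup R_k)\setminus W$ for this object.

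Add singletons to the sets $R_j\setminus W$ so that each node of $Y$ is covered exactly $k-1$ times. Shearer's inequality [15] says that the entropies of the sets in such a cover sum to at least $k-1$ times the entropy of $Y$. We apply it conditionally on $(o,W)$. Since $R_j$ determines $o$,
$$H(R_j\setminus W\mid o,W)\le\operatorname{size}(R_j\setminus W)-H(o\mid W).$$
Consequently
$$(k-1)\big(H(Y\mid W)-H(o\mid W)\big)\le(k-1)\operatorname{size}(Y)-kH(o\mid W).$$
So $\operatorname{size}(Y)-H(Y\mid W)\ge H(o\mid W)/(k-1)$. Adding $Y$ to $W$ therefore raises $\Delta$ by at least $1/(2k)$, and raises the size by at most $2kr$.

Starting from $W=\emptyset$, we can take at least $n/(8kr)$ such steps. Hence $\eta\ge1/(16k^2r)$. This is false for small $\eta$, because $\eta r=\eta^{\gamma/2}$ and $k=O(\log(1/\eta))$.

So at least $n/2$ objects are not cheap. W.h.p., at least $n\eta^{1-\gamma}/4$ of them have demand above $x$. If $L(\boldsymbol\rho)\le m$, these objects contribute at least
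$$xr\cdot\frac{n\eta^{1-\gamma}}4\ge\frac{mn\,\eta^{-\gamma/2}}4$$
to $\sum_v\operatorname{size}(\{v\})\cdot\operatorname{load}(v)$. But this sum is at most $(1+\eta)mn$, a contradiction for small $\eta$. Hence $\mathcal P\to0$ at threshold $m$. ∎
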